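\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Nh}{\widehat{N}}
\newcommand{\Nb}{\overline{N}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\Dt}{\widetilde{D}^{(3)}}
\newcommand{\toP}{\xrightarrow{\;P\;}}
\newcommand{\tod}{\xrightarrow{\;d\;}}

\begin{document}

\title{The Runs Estimator of the Upcrossings Index:\\ a Short Proof of Consistency and Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Upcrossings of a high level by a stationary sequence may come in clusters, and the upcrossings index $\eta$ measures this tendency. Sebasti\~ao, Martins, Ferreira and Pereira showed, by way of auxiliary compound Poisson variables, that the runs estimator of $\eta$ is consistent and asymptotically normal. We give a short, self-contained proof. One elementary inequality allows the individual summands of the estimator to be replaced by independent copies. What remains is the weak law of large numbers and Lindeberg's theorem for i.i.d.\ summands. Two of the original hypotheses turn out to be unnecessary.

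\section{Introduction and preliminary results}

Consider a stationary sequence $\mathbf X=\{X_n\}_{n\ge1}$ and real levels $\mathbf u=\{u_n\}_{n\ge 1}$. For a given $n$, write $A_i=\{X_i\le u_n<X_{i+1}\}$ for the event of an upcrossing at time $i$, and put
\[
\Nt_{i,j}=\sum_{s=i}^{j}\ind_{A_s},\qquad \Nt_n=\Nt_{1,n-1},\qquad p_n=P(A_1),\qquad q_n=P(A_1^c\cap A_3).
\]
We abbreviate $E[\xi\ind_A]$ to $E[\xi;A]$. Limits are taken as $n\to+\infty$.

Long range dependence is measured by the coefficients of condition $\Delta(\mathbf u)$ of Hsing {\it et al.}~\cite{hhl},
\[
\alpha_{n,l}=\sup\bigl\{|P(B\cap C)-P(B)P(C)|:\ B\in\mathcal B_1^j,\ C\in\mathcal B_{j+l}^n,\ 1\le j\le n-l\bigr\},
\]
where $\mathcal B_i^j$ is the $\sigma$-field generated by the events $\{X_s\le u_n\}$, $i\le s\le j$ (trivial if $j<i$). The parameter of interest and the accompanying local condition are the following.

\begin{definition}[Ferreira \cite{fer1}]
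The number $\eta\in[0,1]$ is the upcrossings index of $\mathbf X$ if, for every $\nu>0$, there are levels $\mathbf u^{(\nu)}=\{u_n^{(\nu)}\}_{n\ge1}$ with $np_n\to\nu$, and at these levels $P(\Nt_n=0)\to e^{-\eta\nu}$.
\end{definition}

\begin{definition}[Ferreira \cite{fer1}]\label{def:D}
Condition $\Dt(\mathbf u)$ holds if there are positive integers $k_n,l_n$ with $k_n\to+\infty$, $k_nl_n/n\to0$ and $k_n\alpha_{n,l_n}\to0$ such that, for $r_n=[n/k_n]$,
\begin{equation}\label{D3}
nP(A_1\cap A_3^c,\ \Nt_{4,r_n}>0)\to0 .
\end{equation}
\end{definition}

Under this condition a cluster is essentially a single run of upcrossings, at times $i,i+2,i+4,\dots$, and Ferreira \cite{fer2} suggested estimating $\eta$ by the number of runs per upcrossing. Sebasti\~ao {\it et al.}~\cite{smfp} studied this estimator $\widehat\eta_n$ at levels that are upcrossed about $c_n\nu$ times, with $c_n\to+\infty$. Their main result is that it is consistent and that
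\[
\sqrt{c_n}\,(\widehat\eta_n-\eta_n)\tod\mathcal N\Bigl(0,\ \frac{\eta}{\nu}(\eta^2\sigma^2-1)\Bigr),
\]
where $1/\eta_n$ is the mean length of a run and $\sigma^2$ is the limit of its second moment. They also give a studentized version. These are Corollaries 3.1, 4.1 and 4.2 of \cite{smfp}, which we always cite in its arXiv version.

The proof in \cite{smfp} compares the numerator and denominator of the estimator with compound Poisson variables, once for the weak law and again for the central limit theorem. It then establishes each limit for these random sums. For the main estimates it refers to the arguments of Propositions 5.3.1, 5.3.2 and 5.4.1 of Nandagopalan \cite{nan}. The other usual route to such results applies limit theorems to the sums over long blocks, whose covariances and tails must then be controlled. See Hsing \cite{hsing}, Weissman and Novak \cite{wn} and Drees and Neblung \cite{dn} for the extremal index, and Martins and Sebasti\~ao \cite{ms} for a blocks estimator of $\eta$.

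We use neither random sums nor limit theorems for block sums. If the length of each run is recorded at its starting point, the resulting sequence no longer clusters, and it can be compared directly with an i.i.d.\ sequence having the same marginal law. The comparison holds at any scale and preserves means exactly, so it has to be made only once.

The principle that a mixing sequence without clusters behaves like its independent counterpart is an old one: see Leadbetter \cite{lead} for maxima and Davis \cite{davis} for sums with stable limits. Related expansions of transforms over a block are used by Balan and Louhichi \cite{bl} and Bartkiewicz {\it et al.}~\cite{bjmw}. Our contribution is a form of this principle for run lengths which has a brief proof and yields all the results above. Apart from basic facts on convergence in distribution, the only result we take from the literature is Lindeberg's theorem.

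Section 2 sets up the estimator. Section 3 contains the comparison inequality and the proof of consistency, and Section 4 the proof of asymptotic normality. In Section 5 the same inequality shows that the levels used in \cite{smfp} meet our assumptions. Section 6 concludes.

\section{The runs estimator of the upcrossings index}

For $j\ge1$ let
\[
R_j=\ind_{A_j^c}\cdot\sup\{y\ge0:\ A_{j+2},A_{j+4},\dots,A_{j+2y}\text{ all occur}\}.
\]
This is the length of the run that starts at time $j+2$, and is $0$ if no run starts there. The sequence $\{R_j\}_{j\ge1}$ is stationary, and $P(R_1>0)=q_n$. Its terms are almost surely finite, because the events $\{R_j=\infty\}$, $j$ odd, are disjoint and equally likely.

Let $Z_n$ have the law of $R_1$ given $R_1>0$. This is the run length variable called $Z_1(u_n)$ in \cite{smfp}. For nonnegative $T$ with $T(0)=0$,
\begin{equation}\label{palm}
E[T(R_1)]=q_nE[T(Z_n)].
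\end{equation}

The number of runs and their total length are
\[
\Nh_n=\sum_{j=1}^{n-3}\min(R_j,1),\qquad \Nb_n=\sum_{j=1}^{n-3}R_j .
\]
As in \cite{smfp}, $\Nh_{r_n}$ and $\Nb_{r_n}$ stand for the same sums taken over $1\le j\le r_n$. The two versions of the runs estimator, and their centring, are
\[
\widehat\eta_n=\frac{\Nh_n}{\Nt_n},\qquad \widehat\eta_n^*=\frac{\Nh_n}{\Nb_n},\qquad \eta_n=\frac{E[\Nh_n]}{E[\Nb_n]}=\frac1{E[Z_n]} .
\]
Statistics may be given any value where they are undefined.

If there is no upcrossing at the times $1$, $2$, $n-2$ and $n-1$, then $\Nb_n$ and $\Nt_n$ count the same upcrossings. Hence
\begin{equation}\label{edge}
P(\Nb_n\ne\Nt_n)\le4p_n .
\end{equation}
We shall always have $p_n\to0$, so each limit proved for $\widehat\eta_n^*$ holds for $\widehat\eta_n$ too.

\section{Weak consistency}

In this section and the next, all quantities refer to levels $\{v_n\}_{n\ge1}$ with the following properties. For some $\nu>0$, $\eta>0$ and $c_n\to+\infty$,
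\begin{equation}\label{levels}
\frac{nq_n}{c_n}\to\eta\nu,\qquad E[Z_n]\to\frac1\eta ,
\end{equation}
and, for some integers $k_n\ge1$ and $l_n\ge2$,
\begin{equation}\label{mix}
\frac{c_n}{k_n}\to0,\qquad k_n(\alpha_{n,l_n-2}+\beta_n)\to0,\qquad\text{where }\ \beta_n=P(\Nt_{1,l_n}>0).
\end{equation}
Both belong to the setting of \cite[Section 3]{smfp}. Condition (\ref{mix}) is assumed there, and (\ref{levels}) results from the choice $v_n=u^{(\nu)}_{[n/c_n]}$, as we verify in Section 5. Put $r_n=[n/k_n]$, so that $r_nq_n=O(c_n/k_n)$. Since $q_n\le p_n\le\beta_n=o(1/k_n)$, we have $p_n\to0$, and $k_n\le n$ for large $n$.

Let $R_1',R_2',\dots$ be independent copies of $R_1$. The comparison lemma is an inequality for fixed $n$, and does not depend on (\ref{levels}) or (\ref{mix}).

\begin{lemma}\label{main}
Take any level and any integers $n\ge4$, $1\le k_n\le n$ and $l_n\ge2$. Let $h:\{0,1,\dots\}\to\mathbb C$ satisfy $|h|\le1$ and $h(0)=1$, and put $V=\sum_{j=1}^{r_n}|h(R_j)-1|$. Then
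\begin{multline}\label{key}
\Bigl|E\prod_{j=1}^{n-3}h(R_j)-E\prod_{j=1}^{n-3}h(R_j')\Bigr|\\
\le2k_n\Bigl\{16\alpha_{n,l_n-2}+4\beta_n+E\bigl[V\min(2,V);\ \Nh_{r_n}>1\bigr]+(E[V])^2\Bigr\}.
\end{multline}
\end{lemma}

\begin{proof}
We use repeatedly that $|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$ for numbers of modulus at most $1$. As $r_n\ge n/(2k_n)$, the set $\{1,\dots,n-3\}$ splits into at most $2k_n$ consecutive blocks of at most $r_n$ indices each. Let $W_s$ be the product of the $h(R_j)$ over the $s$th block.

{\it Between blocks.} If the $s$th block is $\{a,\dots,b\}$, let $W_s^\circ$ be the value of $W_s$ computed after erasing all upcrossings at times later than $b+2-l_n$. It depends only on $A_a,\dots,A_{b+2-l_n}$, so it is $\mathcal B_a^{b+3-l_n}$-measurable. The runs involved in $W_s$ start no later than $b+2$, and no run passes over two adjacent times without an upcrossing. So $W_s^\circ=W_s$ unless there is an upcrossing in $[b+3-l_n,\,b+2]$, and thus $E|W_s-W_s^\circ|\le2\beta_n$.

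The product $W_1^\circ\cdots W_{s-1}^\circ$ is $\mathcal B_1^{a+2-l_n}$-measurable and $W_s^\circ$ is $\mathcal B_a^n$-measurable. Hence
\[
\bigl|E[W_1^\circ\cdots W_s^\circ]-E[W_1^\circ\cdots W_{s-1}^\circ]\,E[W_s^\circ]\bigr|\le16\alpha_{n,l_n-2}.
\]
(This is the covariance bound of Volkonskii and Rozanov \cite{vr}. For $[0,1]$-valued variables it holds with constant $1$, on writing each as $\xi=\int_0^1\ind_{\{\xi>x\}}dx$. Rescaling real and imaginary parts gives $16$.) Summing over $s$, and then restoring the $W_s$, we get
\begin{equation}\label{between}
\Bigl|E\prod_sW_s-\prod_sE[W_s]\Bigr|\le2k_n(16\alpha_{n,l_n-2}+4\beta_n).
\end{equation}

{\it Within a block.} For $z_1,\dots,z_d$ of modulus at most $1$, telescoping gives
\begin{equation}\label{tele}
z_1\cdots z_d=1+\sum_{j=1}^d(z_j-1)+\sum_{j=2}^d(z_j-1)(z_1\cdots z_{j-1}-1).
\end{equation}
The last sum vanishes if at most one $z_j$ differs from $1$. In any case its modulus is at most $w\min(2,w)$, where $w=\sum|z_j-1|$.

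Let $d\le r_n$ be the size of the $s$th block. Apply (\ref{tele}) first with $z_j=h(R_j)$, for which $w\le V$, and take expectations. Apply it again with every $z_j$ equal to $E[h(R_1)]$, for which $w\le E[V]$. The linear terms are the same in the two cases, so by stationarity
\[
\bigl|E[W_s]-(E[h(R_1)])^d\bigr|\le E\bigl[V\min(2,V);\ \Nh_{r_n}>1\bigr]+(E[V])^2 .
\]
Adding these errors over the blocks to (\ref{between}) proves (\ref{key}).
\end{proof}

Inequality (\ref{between}) is a quantitative form of the standard blocking step, which appears in \cite{smfp} as Lemma 3.1. By (\ref{mix}) its contribution to (\ref{key}) tends to zero. In each application we therefore need only look at the two terms containing $V$. The first application is a weak law.

\begin{theorem}\label{lln}
Let $T\ge0$ satisfy $T(0)=0$ and $E[T(Z_n)]\to\mu<+\infty$. If
\[
E\Bigl[\sum_{j=1}^{r_n}T(R_j);\ \Nh_{r_n}>1\Bigr]=o\Bigl(\frac{c_n}{k_n}\Bigr)
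\quad\text{and}\quad
\delta_n:=E\Bigl[T(Z_n)\min\Bigl(1,\frac{T(Z_n)}{c_n}\Bigr)\Bigr]\to0,
\]
then $S_n:=c_n^{-1}\sum_{j=1}^{n-3}T(R_j)\toP\eta\nu\mu$.
\end{theorem}

\begin{proof}
Let $S_n'$ be the same sum formed with the $R_j'$. By (\ref{palm}) and (\ref{levels}), $E[S_n']\to\eta\nu\mu$. Bound the terms with $T(R_j')\le c_n$ through their variance and the others through their mean. This gives
\[
E\bigl|S_n'-E[S_n']\bigr|\le(nq_n\delta_n/c_n)^{1/2}+2nq_n\delta_n/c_n\to0 .
\]
Now fix $t\in\mathbb R$ and take $h=\exp(itT/c_n)$ in Lemma \ref{main}. Then $V\le|t|c_n^{-1}\sum_{j\le r_n}T(R_j)$, so $E[V;\Nh_{r_n}>1]=o(1/k_n)$ and $E[V]=O(1/k_n)$. Hence $E[e^{itS_n}]-E[e^{itS_n'}]\to0$, and $S_n$ has the same constant limit as $S_n'$.
\end{proof}

The choices $T(y)=y$ and $T(y)=\min(y,1)\le y$ give $\Nb_n/c_n\toP\nu$ and $\Nh_n/c_n\toP\eta\nu$ under the conditions below, and so prove consistency.

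\begin{corollary}\label{cons}
If
\begin{equation}\label{block1}
E[\Nb_{r_n};\ \Nh_{r_n}>1]=o(c_n/k_n)
\end{equation}
and
\begin{equation}\label{feller}
E[Z_n;\ Z_n>c_n]+c_n^{-1}E[Z_n^2;\ Z_n\le c_n]\to0,
\end{equation}
then $\widehat\eta_n^*\toP\eta$.
\end{corollary}

\begin{remark}
This contains Corollary 3.1 of \cite{smfp}. Condition (3.3) there says that $E[R_j\ind_{\{\Nh_{r_n}>1\}}\mid R_j>0]\to0$ uniformly in $j\le r_n$. Multiplying by $q_n$ and summing over $j$ gives our (\ref{block1}). Conditions (3.7) and (3.8) there imply our (\ref{feller}). The second of them is printed without the factor $c_n^{-1}$, which is evidently intended, since $Z_n\ge1$.
\end{remark}

\section{Asymptotic normality}

We use Lindeberg's theorem in the following form \cite[Proposition 2.27]{vdv}. For each $n$, let the $\xi_{n,j}$ be finitely many independent, square integrable random vectors. If $\sum_j\operatorname{Cov}(\xi_{n,j})\to\Sigma$ and $\sum_jE[\|\xi_{n,j}\|^2;\|\xi_{n,j}\|>\epsilon]\to0$ for every $\epsilon>0$, then $\sum_j(\xi_{n,j}-E[\xi_{n,j}])\tod\mathcal N(0,\Sigma)$. The second parameter of $\mathcal N$ is always the variance or covariance matrix, which may be singular.

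\begin{theorem}\label{clt}
Suppose that
\begin{equation}\label{block2}
E[\Nb_{r_n}^{\,2};\ \Nh_{r_n}>1]=o(c_n/k_n)
\end{equation}
and that
\begin{equation}\label{lind}
E[Z_n^2]\to\sigma^2<+\infty,\qquad E[Z_n^2;\ Z_n^2>\epsilon c_n]\to0\quad\text{for every }\epsilon>0 .
\end{equation}
Then
\[
c_n^{-1/2}\begin{pmatrix}\Nb_n-E[\Nb_n]\\[2pt] \Nh_n-E[\Nh_n]\end{pmatrix}\tod\mathcal N(0,\Sigma),
\qquad
\Sigma=\begin{pmatrix}\eta\nu\sigma^2&\nu\\ \nu&\eta\nu\end{pmatrix}.
\]
\end{theorem}

\begin{proof}
Let $G(y)=(y,\min(y,1))^\top$ and $\xi_{n,j}=c_n^{-1/2}G(R_j')$ for $j\le n-3$. By (\ref{palm}), (\ref{levels}) and $q_n\to0$,
\[
\sum_j\operatorname{Cov}(\xi_{n,j})=\frac{(n-3)q_n}{c_n}\left\{\begin{pmatrix}E[Z_n^2]&E[Z_n]\\ E[Z_n]&1\end{pmatrix}+O(q_n)\right\}\to\Sigma .
\]
Since $\|G(y)\|^2\le2y^2$, the Lindeberg sum is at most $2(nq_n/c_n)E[Z_n^2;Z_n^2>\epsilon^2c_n/2]$, which tends to zero. So the assertion holds with $R_j'$ in place of $R_j$.

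Now fix $t\in\mathbb R^2$ and take $h=\exp(ic_n^{-1/2}t^\top G)$ in Lemma \ref{main}. Then $V\le2\|t\|c_n^{-1/2}\Nb_{r_n}$. Thus $k_nE[V^2;\Nh_{r_n}>1]\to0$ by (\ref{block2}), and
\[
k_n(E[V])^2\le4\|t\|^2\frac{k_n}{c_n}\bigl(r_nq_nE[Z_n]\bigr)^2=O(c_n/k_n)\to0 .
\]
The characteristic functions of $c_n^{-1/2}\sum_jG(R_j)$ and $c_n^{-1/2}\sum_jG(R_j')$ therefore differ by $o(1)$. The two vectors have the same mean, so this remains true after centring.
\end{proof}

The limit law of the estimator follows.

\begin{corollary}\label{normal}
Under (\ref{block2}) and (\ref{lind}),
\[
\sqrt{c_n}\,(\widehat\eta_n^*-\eta_n)\tod\mathcal N\Bigl(0,\ \frac\eta\nu(\eta^2\sigma^2-1)\Bigr).
\]
\end{corollary}

\begin{proof}
Theorem \ref{clt} and (\ref{levels}) give $\Nb_n/c_n\toP\nu$, $\Nh_n/c_n\toP\eta\nu$ and $\eta_n\to\eta$. On $\{\Nb_n>0\}$,
\[
\sqrt{c_n}\,(\widehat\eta_n^*-\eta_n)=\frac{c_n^{-1/2}(\Nh_n-\eta_n\Nb_n)}{\Nb_n/c_n}.
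\]
The numerator has mean zero. By Theorem \ref{clt} it is asymptotically normal with variance $(-\eta,1)\Sigma(-\eta,1)^\top=\eta\nu(\eta^2\sigma^2-1)$. Slutsky's lemma finishes the proof.
\end{proof}

For confidence intervals, $\sigma^2$ is estimated by $\widehat\sigma_n^2=\Nh_n^{-1}\sum_{j=1}^{n-3}R_j^2$.

\begin{corollary}\label{student}
Under (\ref{block2}) and (\ref{lind}), $\widehat\sigma_n^2\toP\sigma^2$. If moreover $\sqrt{c_n}(\eta_n-\eta)\to0$ and $\eta^2\sigma^2>1$, then
\[
\sqrt{\frac{\Nb_n}{\widehat\eta_n^*\bigl((\widehat\eta_n^*\widehat\sigma_n)^2-1\bigr)}}\ (\widehat\eta_n^*-\eta)\tod\mathcal N(0,1).
\]
\end{corollary}

\begin{proof}
Theorem \ref{lln} applies with $T(y)=y^2$, because $\sum_{j\le r_n}R_j^2\le\Nb_{r_n}^{\,2}$ and, for every $\epsilon>0$, $\delta_n\le\epsilon E[Z_n^2]+E[Z_n^2;Z_n^2>\epsilon c_n]$. Thus $c_n^{-1}\sum_{j\le n-3}R_j^2\toP\eta\nu\sigma^2$, and $\widehat\sigma_n^2\toP\sigma^2$. The fraction under the root, divided by $c_n$, then tends in probability to the reciprocal of the variance in Corollary \ref{normal}, and Slutsky's lemma applies.
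\end{proof}

\begin{remark}
Conditions (\ref{block2}) and (\ref{lind}) are among the hypotheses of Corollaries 4.1 and 4.2 of \cite{smfp}. Two further hypotheses made there have not been used. One is that $E[R_j^2\ind_{\{\Nh_{r_n}>1\}}\mid R_j>0]\to0$ uniformly in $j\le r_n$. The other is the truncated fourth moment condition of their Corollary 4.2.

The requirement $\eta^2\sigma^2>1$ in Corollary \ref{student} says that the variance by which one divides is not zero. It is implicit in \cite{smfp}, for otherwise the statistic need not be defined. For example, if $\mathbf X$ is i.i.d.\ and $np_n^2\to0$, then $\widehat\eta_n^*=\widehat\sigma_n=1$ with probability tending to one. Corollary \ref{normal} has no such restriction.
\end{remark}

\section{The choice of the levels}

It remains to see that the constant $\eta$ in (\ref{levels}) is the upcrossings index when $v_n=u^{(\nu)}_{[n/c_n]}$. In \cite[Proposition 1.2]{smfp} this fact is quoted from Ferreira, with the proviso, repeated below, that there is no infinite string of upcrossings. It also follows quickly from Lemma \ref{main}, so we include a proof.

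\begin{proposition}[Ferreira \cite{fer1,fer2}]
Let $\mathbf X$ have upcrossings index $\eta>0$ and satisfy $\Dt(\mathbf u^{(\nu)})$, and let $P(A_1\cap A_3\cap A_5\cap\cdots)=0$ at each level $u_n^{(\nu)}$. Then, at these levels, $nq_n\to\eta\nu$ and $E[Z_n]\to1/\eta$. Consequently (\ref{levels}) holds for $v_n=u^{(\nu)}_{[n/c_n]}$ whenever $n/c_n\to+\infty$.
\end{proposition}

\begin{proof}
Take $k_n,l_n,r_n$ from Definition \ref{def:D}. Upcrossings cannot occur at adjacent times, so runs do not interlace. Each run counted by $\Nh_{r_n}$, except the last, ends at some time $s\in[3,r_n+2]$. Then $A_s\cap A_{s+2}^c$ occurs and the next run starts in $[s+3,s+r_n-1]$. By stationarity and (\ref{D3}),
\begin{equation}\label{tworuns}
E[\Nh_{r_n};\Nh_{r_n}>1]\le2E[(\Nh_{r_n}-1)^+]\le2r_nP(A_1\cap A_3^c,\ \Nt_{4,r_n}>0)=o(1/k_n).
\end{equation}
Apply Lemma \ref{main} with $h=\ind_{\{0\}}$, so that $V=\Nh_{r_n}$, and with $l_n+2$ in place of $l_n$. Since $q_n\le p_n\sim\nu/n$,
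\[
\bigl|P(\Nb_n=0)-(1-q_n)^{n-3}\bigr|\le2k_n\bigl\{16\alpha_{n,l_n}+4(l_n+2)p_n+o(1/k_n)+(r_np_n)^2\bigr\}\to0 .
\]
By (\ref{edge}) and the definition of $\eta$, $P(\Nb_n=0)\to e^{-\eta\nu}$. Hence $nq_n\to\eta\nu$.

Finally, let $a_y=P(A_1\cap A_3\cap\dots\cap A_{2y-1})$. Then $P(R_1\ge y)=a_y-a_{y+1}$, and summing over $y\ge1$ gives $E[R_1]=p_n$. So $E[Z_n]=p_n/q_n\to1/\eta$.
\end{proof}

\begin{remark}
We have not assumed (\ref{D3}) at the lower levels $v_n$. If it does hold there, with the $r_n$ of Section 3, then (\ref{block1}) and (\ref{block2}) can be dropped from all the results. Indeed $V\le2\Nh_{r_n}$ for every $h$, so (\ref{tworuns}) controls the only term of (\ref{key}) for which they were used.
\end{remark}

\section{Conclusions}

Consistency, asymptotic normality, estimation of the variance and the identification of $\eta$ all come from inequality (\ref{key}), with different choices of $h$. The argument also explains the moment conditions of \cite{smfp}: (\ref{feller}) and (\ref{lind}) are the classical conditions for the weak law and the central limit theorem for the independent variables $R_j'$. All levels here are deterministic. Asymptotic normality at a random level, which is left open in \cite[Section 5]{smfp}, is not addressed.

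\begin{thebibliography}{99}

\bibitem{bl} Balan, R. and Louhichi, S. (2009). Convergence of point processes with weakly dependent points. {\it J. Theoret. Probab.} 22, 955--982.

\bibitem{bjmw} Bartkiewicz, K., Jakubowski, A., Mikosch, T. and Wintenberger, O. (2011). Stable limits for sums of dependent infinite variance random variables. {\it Probab. Theory Related Fields} 150, 337--372.

\bibitem{davis} Davis, R.A. (1983). Stable limits for partial sums of dependent random variables. {\it Ann. Probab.} 11, 262--269.

\bibitem{dn} Drees, H. and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. {\it Bernoulli} 27, 1239--1269.

\bibitem{fer1} Ferreira, H. (2006). The upcrossings index and the extremal index. {\it J. Appl. Probab.} 43, 927--937.

\bibitem{fer2} Ferreira, H. (2007). Runs of high values and the upcrossings index for a stationary sequence. {\it Proceedings of the 56th Session of the ISI}. Cited after \cite{smfp}.

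\bibitem{hsing} Hsing, T. (1991). Estimating the parameters of rare events. {\it Stochastic Process. Appl.} 37, 117--139.

\bibitem{hhl} Hsing, T., H\"usler, J. and Leadbetter, M.R. (1988). On the exceedance point process for a stationary sequence. {\it Probab. Theory Related Fields} 78, 97--112.

\bibitem{lead} Leadbetter, M.R. (1974). On extreme values in stationary sequences. {\it Z. Wahrsch. Verw. Gebiete} 28, 289--303.

\bibitem{ms} Martins, A.P. and Sebasti\~ao, J.R. (2015). Methods for estimating the upcrossings index: improvements and comparison. arXiv:1508.00053.

\bibitem{nan} Nandagopalan, S. (1990). {\it Multivariate Extremes and Estimation of the Extremal Index}. Ph.D. thesis, University of North Carolina at Chapel Hill. Cited after \cite{smfp}.

\bibitem{smfp} Sebasti\~ao, J.R., Martins, A.P., Ferreira, H. and Pereira, L. (2013). Estimating the upcrossings index. {\it TEST} 22, 549--579. arXiv:1204.1905.

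\bibitem{vdv} van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\bibitem{vr} Volkonskii, V.A. and Rozanov, Yu.A. (1959). Some limit theorems for random functions I. {\it Theory Probab. Appl.} 4, 178--197.

\bibitem{wn} Weissman, I. and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. {\it J. Statist. Plann. Inference} 66, 281--288.

\end{thebibliography}

\end{document}
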